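\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumitem,graphicx,natbib}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tK}{\mathcal{K}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{Mixing time of Gibbs samplers based on rank observations}
\author{Claude}
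\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order constraints on latent variables appear throughout Bayesian learning from ranks, preferences, and monotone responses. We consider the Gibbs sampler for the resulting posteriors, and in particular Hoff's rank-likelihood sampler, for which we know of no earlier polynomial mixing bound. Two problems are studied: relaxation at equilibrium and mixing from a cold start. For a strongly log-concave target with condition number $\kappa$, restricted by an arbitrary partial order on $n$ coordinates, we bound the whole spectral profile of the sampler. When the constraints raise the minimum of the potential by $O(n)$, the sampler mixes in $\tilde O(\kappa n^2)$ sweeps from an explicit cold start. We show that this rate is optimal in both $n$ and $\kappa$ up to logarithmic factors. For rank-likelihood regression with bounded prior scale, the mixing time is $\tilde\Theta(n^2)$ sweeps for every design and every response without ties.
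\end{abstract}

\section{Introduction}
Many learning problems reveal only the ordering of latent scores. Examples include regression under an unknown monotone transformation~\citep{pettitt,hoff09}, copula models for mixed data~\citep{hoff07}, Thurstonian preference models~\citep{yao}, and isotonic regression~\citep{gelfand}. The posterior is then a smooth density restricted to a cone of inequalities $z_i\le z_j$. The standard computational tool is the Gibbs sampler, which redraws each score between its current neighbors. Two questions determine its cost. The first is how fast the chain decorrelates at equilibrium. The second is how long it takes to reach equilibrium from an initialization that is available in practice.

Both questions are well understood for binary probit regression. The sampler of \citet{albert} has been analyzed by \citet{qin}, \citet{leezhang}, and \citet{az}. The last work proves that $(2+\Lambda)$ sweeps, times a logarithmic factor, suffice for every data set, where $\Lambda$ measures the scale of the prior. In that model each constraint involves a single latent score, and the constraints leave the unconstrained bound intact. Rank observations behave differently. \citet{kalaitzis} report that the rank-likelihood sampler mixes poorly, and they design a Hamiltonian alternative. To our knowledge, the order of its mixing time has remained open, and so has the existence of any polynomial bound.

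The analysis is complicated by two features. First, the conditional laws are not uniformly continuous in the state. A group of scores can be squeezed into an arbitrarily short interval, where its inner members can hardly move. Second, the scores have different means and are correlated through the model parameters. The chain is therefore not monotone in general, and it has no known explicit eigenfunctions.

\begin{table}[ht]
\resizebox{\textwidth}{!}{
\begin{tabular}{l|cccc}
&\citet{randall}&\citet{nrs}&\citet{alz}&This paper\\
\hline
Constraints&total order&convex body&separable&any partial order\\
\hline
Density on the constraint set&uniform&uniform&strongly log-concave&strongly log-concave\\
\hline
Covers the rank likelihood&no&no&no&yes\\
\hline
Sweeps to mix&$\Theta(n^2\log n)$&polynomial&$\tilde O(\kappa)$&$\tilde\Theta(\kappa n^2)$
\end{tabular}}
\caption{Worst-case mixing bounds for Gibbs samplers under hard constraints. Here $n$ is the dimension and $\kappa$ is the condition number. The last column takes $p,\Delta=O(n)$ in the notation of Section~\ref{sec:model}.}\label{tab}
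\end{table}

{\bf Our contributions.} We determine the worst-case mixing time under order constraints up to logarithmic factors (Table~\ref{tab}). Theorem~\ref{thm:profile} bounds the spectral profile, and hence the relaxation time, for every partial order. Theorem~\ref{thm:mix} turns this into a cold-start bound. Corollary~\ref{cor:hoff} gives $\tilde O((1+\Lambda)n^2)$ sweeps for the rank-likelihood sampler, with a deterministic scan, a deterministic initialization, and arbitrary ties. Theorem~\ref{thm:lower} provides the matching lower bound, which holds for every update order. None of these results assumes that the data come from the model.

Our work is related to Gibbs sampling for log-concave distributions. \citet{alz} allow a non-smooth potential provided that its non-smooth part separates across the blocks being updated. An order constraint between two blocks violates this condition. For the uniform distribution on a well-rounded convex body, \citet{laddha}, \citet{ns}, and \citet{nrs} prove polynomial bounds of high degree. Sharp results are known for uniformly distributed ordered points~\citep{randall}, where \citet{cll} establish cutoff. That analysis uses monotonicity and an explicit eigenfunction.

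From the technical perspective, we compare the Gibbs sampler with a diffusion at spatial scale $1/n$. Conditioning on a noisy copy of the state, as in localization schemes~\citep{chen}, splits the constraints into clusters of logarithmic size. Two further ingredients make the comparison sharp. The states with small clusters include a \emph{convex} set of large probability, which keeps the log-Sobolev inequality of the target. Crowded states are handled by a random dilation, which a single pass of block moves can carry out.

\section{Preliminaries}
Let $[n]=\{1,\ldots,n\}$ with $n\ge2$, and let $\prec$ be a strict partial order on $[n]$. A linear extension is a listing of $[n]$ in which $i$ precedes $j$ whenever $i\prec j$. The comparability graph joins $i$ and $j$ when $i\prec j$ or $j\prec i$. We write $z_{(1)}\le\cdots\le z_{(n)}$ for the sorted entries of $z\in\R^n$, and $z\vee z'$ for the entrywise maximum.

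For a target distribution $\pi$, the symbols $\langle f,g\rangle$ and $\|f\|$ refer to $L^2(\pi)$. Vector norms carry a subscript. We write $\chi^2(\mu\,\|\,\pi)=\Var_\pi(d\mu/d\pi)$, so that $\|\mu-\pi\|_{\mathrm{TV}}\le\frac12\chi^2(\mu\,\|\,\pi)^{1/2}$. The letters $C,c,C_1$ denote positive absolute constants, and $C,c$ may change from line to line. A tilde on $O$ or $\Theta$ hides logarithmic factors.

\section{Model formulation and motivation}\label{sec:model}
\subsection{Observation model}
Let $\mA\in\R^{n\times p}$ be a design matrix with rows $a_i^T$, and let $\mSigma$ be positive definite. The transformation model is
\[
y_i=\psi(z_i),\qquad z\mid\beta\sim N(\mA\beta,\mI),\qquad \beta\sim N(0,\mSigma),
\]
where $\psi$ is an unknown nondecreasing function. Continuous responses and ordinal responses with unknown cut-off points are both included. Whatever $\psi$ is, $y_i<y_j$ implies $z_i<z_j$. The rank-likelihood posterior conditions on this information only:
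\begin{equation}\label{eq:rank}
\pi(z,\beta)\propto\exp\Big(-\tfrac12\|z-\mA\beta\|_2^2-\tfrac12\beta^T\mSigma^{-1}\beta\Big)\,\mathds{1}\{z_i\le z_j\text{ whenever }y_i<y_j\}.
\end{equation}
We measure the prior scale by $\Lambda=\lambda_{\max}(\mA\mSigma\mA^T)$. Algorithm~\ref{alg} is the Gibbs sampler of \citet[Chapter 12]{hoff09}, started at $\beta=0$ and the normal scores.

\begin{algorithm}[ht]
\caption{Rank-likelihood Gibbs sampler}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Responses $y$, design $\mA$, prior covariance $\mSigma$, number of sweeps $T$.
\STATE Let $B_1,\ldots,B_m$ be the groups of equal responses in increasing order, and $\mS=(\mA^T\mA+\mSigma^{-1})^{-1}$.
\STATE Set $\beta=0$ and $z_i=\Phi^{-1}\big(\#\{j\colon y_j\le y_i\}/(n+1)\big)$, with $\Phi$ the standard normal distribution function.
\FOR{$t=1,\ldots,T$}
\FOR{$b=1,\ldots,m$}
\STATE For $i\in B_b$, draw $z_i\sim N(a_i^T\beta,1)$ truncated to $[\max_{j\colon y_j<y_i}z_j,\ \min_{j\colon y_j>y_i}z_j]$. An empty maximum is $-\infty$ and an empty minimum is $+\infty$.
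\ENDFOR
\STATE Draw $\beta\sim N(\mS\mA^Tz,\mS)$.
\ENDFOR
\STATE {\bfseries return} $(z,\beta)$
\end{algorithmic}
\end{algorithm}

\subsection{Order-constrained posteriors}
We treat~\eqref{eq:rank} as a member of a larger family. Let $x=(z,\theta)\in\R^n\times\R^p$, where $p\ge0$, and put $N=n+p$. The target is
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-U(x)}\mathds{1}\{x\in\tC\},\qquad \tC=\{(z,\theta)\colon z_i\le z_j\text{ whenever }i\prec j\}.
\end{equation}
The scores are partitioned into blocks $B_1,\ldots,B_m$, and the unconstrained parameter $\theta$ forms one more block $B_0$.

\begin{assumption}\label{ass}
The potential and the blocks satisfy:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $U$ is twice continuously differentiable, $\min_{\R^N}U=0$, and $\lambda\mI\preceq\nabla^2U\preceq L\mI$ with $\lambda>0$.
\item Each of $B_1,\ldots,B_m$ occupies consecutive positions in every linear extension of $\prec$.
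\end{enumerate}
\end{assumption}
Part (ii) holds for singleton blocks under any partial order. It also holds for the groups of tied responses in Algorithm~\ref{alg}. Our bounds involve the two quantities
\[
\kappa=L/\lambda,\qquad \Delta=\min_{x\in\tC}U(x).
\]
The second measures the conflict between the constraints and the unconstrained mode. It vanishes for~\eqref{eq:rank}.

\begin{example}[Isotonic regression]
Let $y\mid z\sim N(z,\sigma^2\mI)$, and give $z$ a nondegenerate centered Gaussian prior restricted to be monotone on a directed acyclic graph. The posterior has the form~\eqref{eq:target} with $p=0$ and $\Delta\le\|y\|_2^2/(2\sigma^2)$.
\end{example}

\begin{example}[Gaussian copula]
Fix a nonsingular correlation matrix, and condition independent Gaussian rows on the observed ranks within each column. This law has the form~\eqref{eq:target} with $p=\Delta=0$, and $\kappa$ is the condition number of the correlation matrix.
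\end{example}

An update of block $b$ redraws that block from its conditional law. It acts on $L^2(\pi)$ as the orthogonal projection $P_b$ onto the functions of the other blocks. A \emph{random-scan sweep} consists of $m+1$ updates of independent, uniformly chosen blocks. A \emph{systematic sweep} updates $B_1,\ldots,B_m,B_0$ in this order. We call the target \emph{layered} if $U(z,\theta)=U_0(\theta)+\sum_iU_i(z_i,\theta)$, and if $i\prec j$ holds exactly when the block of $i$ has a smaller index than the block of $j$. Algorithm~\ref{alg} performs systematic sweeps on a layered target.

\subsection{Problem 1: Relaxation at equilibrium}
Define the Dirichlet form and the relaxation time, in units of sweeps, by
\[
\tE(f)=\sum_{b=0}^m\|f-P_bf\|^2,\qquad \trel=\sup_{f\text{ nonconstant}}\frac{\Var_\pi f}{\tE(f)}.
\]
We write $\tE_\nu$ for the same form under another distribution $\nu$. The first question is:

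\medskip
(P1) How large can $\trel$ be, over all partial orders and all potentials?

\subsection{Problem 2: Mixing from a cold start}
Practical initializations $\mu$ have $\log\chi^2(\mu\,\|\,\pi)$ of order $n$ or more. A bound on $\trel$ alone would lose this factor in the mixing time. Writing $\mu_T$ for the law after $T$ sweeps, the second question is:

\medskip
(P2) How many sweeps are needed to make $\|\mu_T-\pi\|_{\mathrm{TV}}$ small from such a start?

\section{Convergence rate of the Gibbs sampler}
Both problems are answered by one functional inequality. Throughout, we put
\[
G=\kappa N\log^6n,\qquad R=N+\Delta.
\]

\subsection{Relaxation time}
\begin{thm}[Spectral profile]\label{thm:profile}
Suppose Assumption~\ref{ass} holds. Let $v\in(0,1/2]$, and let $f\in L^2(\pi)$ be nonnegative with $\pi(f>0)\le v$. Then
\begin{equation}\label{eq:profile}
\|f\|^2\le CG\Big(1+\frac{R}{\log(1/v)}\Big)\tE(f).
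\end{equation}
In particular, $\trel\le C\kappa N(N+\Delta)\log^6n$.
\end{thm}
To interpret the bound, take $p,\Delta=O(n)$. The relaxation time is then $O(\kappa n^2\log^6n)$, regardless of the number and the pattern of the constraints. The inequality improves on small sets, and its constant drops to $\tilde O(\kappa n)$ at $v=e^{-n}$. This improvement removes the extra factor $n$ from a cold start.

\subsection{Mixing time}
\begin{thm}[Mixing from a cold start]\label{thm:mix}
Suppose Assumption~\ref{ass} holds. Consider random-scan sweeps, or systematic sweeps on a layered target. Let $\chi=\chi^2(\mu\,\|\,\pi)<\infty$ and $\varepsilon\in(0,1/2]$. Then $\chi^2(\mu_T\,\|\,\pi)\le\varepsilon^2$ whenever
\[
T\ge CG\Big\{\log(e+\chi)+R\log\frac{\log(e+\chi)}{\varepsilon}\Big\}.
\]
\end{thm}

\begin{rmk}
A start with $\log(e+\chi)\le CN\log(\kappa N(1+\Delta))$ is obtained by perturbing the constrained mode; see Lemma~\ref{lem:energy}(iii). For $p,\Delta=O(n)$, the mixing time from this start is $\tilde O(\kappa n^2)$.
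\end{rmk}

\begin{cor}[Rank likelihood]\label{cor:hoff}
For all $y$, $\mA$, $\mSigma$ and $\varepsilon\in(0,1/2]$, the output of Algorithm~\ref{alg} is within total variation distance $\varepsilon$ of~\eqref{eq:rank} whenever
\[
T\ge C(1+\Lambda)\,n^2\log^6n\,\log\frac{n(1+\Lambda)}{\varepsilon}.
\]
\end{cor}

We next show that the quadratic rate cannot be improved. An \emph{update schedule of length $T$} is a finite sequence of blocks, drawn independently of the chain, in which each block appears at most $T$ times in expectation. Both kinds of sweeps are examples.

\begin{thm}[Lower bound]\label{thm:lower}
Let $n\ge8$, let $\prec$ be a total order, and let $B_1,\ldots,B_n$ be singletons. Consider either of the following settings.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The potential satisfies Assumption~\ref{ass} with $U(0)=0$ and $p\le n$. Put $T_*=n^2/\kappa$.
\item The target is~\eqref{eq:rank} with $p=1$, $\mA=(1,\ldots,1)^T$ and $\mSigma=\Lambda/n$. Put $T_*=(1+\Lambda)n^2$.
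\end{enumerate}
Then $\trel\ge cT_*$. Moreover, there is a start with $d\mu/d\pi\le2$ from which every update schedule of length at most $cT_*$ ends at total variation distance at least $1/8$ from $\pi$.
\end{thm}
The proof of Corollary~\ref{cor:hoff} puts~\eqref{eq:rank} in the form~\eqref{eq:target} with $p\le n$, $U(0)=0$ and $\kappa\le4(1+\Lambda)$. Part (ii) therefore shows that Theorems~\ref{thm:profile} and~\ref{thm:mix} are optimal in $n$ and $\kappa$ up to logarithmic factors. Part (i) applies to every data set without ties. When $\Lambda=O(1)$, the number of sweeps needed to reach distance below $1/8$, from the worst start with $\log(e+\chi)=O(n\log n)$, lies between $cn^2$ and $O(n^2\log^7n)$ for every such data set.

\section{Proofs}
The auxiliary lemmas used below are collected in Appendix~\ref{sec:aux}.

\subsection{Crowded states}\label{sec:crowded}
Fix an energy level $H\ge1$, and set
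\[
F=\sqrt{2NLH},\qquad \delta=\frac{1}{16\cdot10^8F},\qquad s=\lceil\log_2(2n)\rceil.
\]
By Lemma~\ref{lem:energy}(i),
\begin{equation}\label{eq:flat}
|U(x')-U(x)|\le2\quad\text{whenever }U(x)\le H\text{ and }\|x'-x\|_\infty\le1/F.
\end{equation}
Let $\tK$ be the set of $x\in\tC$ such that $U(x)\le H$ and
\begin{equation}\label{eq:tree}
\sum_{\{i,j\}\in\mathcal T}|z_i-z_j|>4s\delta\quad\text{for every tree $\mathcal T$ with $s$ edges in the comparability graph}.
\end{equation}
For comparable $i$ and $j$, the function $|z_i-z_j|$ is linear on $\tC$. Hence $\tK$ is convex.

For $1\le k\le n-s$, let $\ell_k(x)=z_{(k+s)}-z_{(k)}$ be the length of the $k$-th window. Define the crowded set
\[
\tD=\{x\in\tC\colon U(x)\le H,\ \ell_k(x)\le4s\delta\text{ for some }k\}.
\]
If~\eqref{eq:tree} fails, then $s+1$ scores lie in an interval of length $4s\delta$. Therefore
\begin{equation}\label{eq:cover}
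\tC\subset\tK\cup\tD\cup\{U>H\}.
\end{equation}

\begin{lem}[Escape from crowded states]\label{lem:hardy}
For every $f\in L^2(\pi)$,
\[
\int_\tD f^2\,d\pi\le Cm\,\tE(f)+\frac1{100}\|f\|^2.
\]
In particular, $\pi(\tD)\le1/100$.
\end{lem}
\begin{proof}
We may assume $s<n$, since otherwise $\tD$ is empty. Up to a null set, $\tC$ is the disjoint union of open chambers, one for each linear extension. Fix a chamber $\Omega$. By Assumption~\ref{ass}(ii), each block occupies a fixed interval of ranks on $\Omega$.

We first define the dilation. Let $\gamma=10^{8/s}$. For $0\le j\le m$, let $M_{k,j}$ be the map
\[
z_{(i)}\mapsto z_{(i)}+(\gamma-1)\big(z_{(\min\{i,k+s\})}-z_{(k)}\big),
\]
applied to the ranks $i>k$ that belong to the $j$ highest blocks. All other coordinates, including $\theta$, are unchanged. The displacement is nonnegative, nondecreasing in the rank, and at most $(\gamma-1)\ell_k$. Thus $M_{k,j}$ maps $\Omega$ into itself, shortens no window, and multiplies $\ell_k$ by at most $\gamma$. In sorted coordinates it is linear and lower triangular, with diagonal entries in $\{1,\gamma\}$. Its determinant is at least $1$, and equals $\gamma^s=10^8$ when $j=m$.

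We next choose the window at random, with probabilities
\[
q_k(x)=\frac{\ell_k(x)^{-s/2}}{\sum_{k'}\ell_{k'}(x)^{-s/2}}.
\]
The effect of $M_{k,j}$ on window lengths gives
\begin{equation}\label{eq:weights}
q_k(x)\le\gamma^{s/2}q_k(M_{k,j}x)=10^4q_k(M_{k,j}x).
\end{equation}
Let $\Omega_k=\{x\in\Omega\cap\tD\colon\ell_k(x)\le16s\delta\}$. For $x\in\Omega\cap\tD$, the windows longer than $16s\delta$ have total probability at most $n4^{-s/2}\le1/2$. Hence
\begin{equation}\label{eq:half}
\sum_kq_k(x)\mathds{1}\{x\in\Omega_k\}\ge\tfrac12\quad\text{on }\Omega\cap\tD.
\end{equation}
Bernoulli's inequality gives $s(\gamma-1)\le\gamma^s=10^8$. On $\Omega_k$ the displacement is therefore at most $1/F$, and~\eqref{eq:flat} gives $\pi(x)\le e^2\pi(M_{k,j}x)$. Let $\varphi\ge0$. We apply~\eqref{eq:weights}, change variables, and use $\sum_kq_k=1$ to obtain
\begin{equation}\label{eq:push}
\sum_k\int_{\Omega_k}q_k(x)\varphi(M_{k,j}x)\,\pi(dx)\le c_j\int_\Omega\varphi\,d\pi,
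\qquad c_j=\begin{cases}10^4e^2,&j<m,\\10^{-4}e^2,&j=m.\end{cases}
\end{equation}

Finally, put $g_b=f-P_bf$, and let $b(j)$ be the $j$-th highest block on $\Omega$. The points $M_{k,j-1}x$ and $M_{k,j}x$ differ only in that block, so $P_{b(j)}f$ takes the same value at both. Telescoping from $M_{k,0}x=x$ gives
\[
f(x)^2\le2f(M_{k,m}x)^2+4m\sum_{j=1}^m\big[g_{b(j)}(M_{k,j-1}x)^2+g_{b(j)}(M_{k,j}x)^2\big].
\]
Combining this with~\eqref{eq:half} and~\eqref{eq:push}, we have
\[
\frac12\int_{\Omega\cap\tD}f^2\,d\pi\le2\cdot10^{-4}e^2\int_\Omega f^2\,d\pi+8\cdot10^4e^2m\sum_{b=1}^m\int_\Omega g_b^2\,d\pi.
\]
Summing over the chambers proves the inequality. The last claim is the case $f=1$.
\end{proof}

\subsection{Smoothing on the convex set}
We keep the notation of Section~\ref{sec:crowded}.

\begin{lem}[Comparison with a gradient]\label{lem:smooth}
For every bounded measurable $f$, there is a bounded, continuously differentiable $h\colon\R^N\to\R$ such that
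\[
\int_\tK\big[(f-h)^2+\delta^2\|\nabla h\|_2^2\big]\,d\pi\le Cs^6\,\tE(f).
\]
\end{lem}
\begin{proof}
Let $X\sim\pi$, and let $W$ be independent of $X$ with density $\rho(w)\propto\prod_{i\le N}(\delta^2-w_i^2)_+^2$. Put $Y=X+W$, and let $\pi_y$ be the law of $X$ given $Y=y$. Define
\[
g(y)=\E_{\pi_y}f,\qquad h(x)=\E\,g(x+W),
\]
with $g=0$ where the density of $Y$ vanishes. Let $\tK'=\tK+[-\delta,\delta]^N$. By Lemma~\ref{lem:kernel} with $a=f(x)$, the integral to be bounded is at most
\begin{equation}\label{eq:condvar}
11\,\E\big[(g(Y)-f(X))^2\mathds{1}\{X\in\tK\}\big]\le11\,\E\big[\Var_{\pi_Y}(f)\mathds{1}\{Y\in\tK'\}\big].
\end{equation}

Fix $y\in\tK'$ at which the density of $Y$ is positive, and choose $x^0=(z^0,\theta^0)\in\tK$ with $\|y-x^0\|_\infty\le\delta$. Every point in the support of $\pi_y$ is within $2\delta$ of $x^0$ in each coordinate. Define $\nu_y(x)\propto\rho(y-x)\mathds{1}\{x\in\tC\}$. By~\eqref{eq:flat},
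\begin{equation}\label{eq:perturb}
e^{-4}\le d\pi_y/d\nu_y\le e^4.
\end{equation}
Link a comparable pair $i,j$ if $|z_i^0-z_j^0|\le4\delta$, and call the connected components clusters. By~\eqref{eq:tree}, each cluster has at most $s$ elements. A constraint between different clusters holds automatically on the cube $y+[-\delta,\delta]^N$. Hence $\nu_y$ is a product measure, with one factor for each cluster and one for $\theta$.

Order the blocks along any linear extension. Lemma~\ref{lem:local} then applies to each cluster, with the induced order and the induced blocks. The factor for $\theta$ is refreshed entirely by block $B_0$. Lemma~\ref{lem:tensor} yields
\begin{equation}\label{eq:localgap}
\Var_{\nu_y}f\le Cs^6\tE_{\nu_y}(f).
\end{equation}
For any distribution $\nu$, we have the variational formulas
\[
\Var_\nu f=\inf_{a\in\R}\int(f-a)^2\,d\nu,\qquad \tE_\nu(f)=\sum_b\inf_{\varphi_b}\int(f-\varphi_b)^2\,d\nu,
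\]
where $\varphi_b$ ranges over the functions that do not depend on block $b$. By~\eqref{eq:perturb}, the bound~\eqref{eq:localgap} therefore holds for $\pi_y$ with an extra factor $e^8$. The choice $\varphi_b=P_bf$ shows that $\E\,\tE_{\pi_Y}(f)\le\tE(f)$. Substituting into~\eqref{eq:condvar} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}
\begin{proof}
We first prove the inequality with an additive error. Let $f\ge0$ be bounded, and put $S=\{f>0\}$, where $\pi(S)\le v\le1/2$. Let $H\ge1$ satisfy $\pi(U>H)\le1/100$. By~\eqref{eq:cover} and Lemma~\ref{lem:hardy}, $\pi(\tK)\ge0.98$. Thus $\bar\pi=\pi(\cdot\mid\tK)$ satisfies $\bar\pi(S)\le\bar v$, where $\bar v=v/0.98\le0.52$. Since $\tK$ is convex, Lemma~\ref{lem:lc}(i) applies to $\bar\pi$.

Let $h$ be given by Lemma~\ref{lem:smooth}. We claim that
\begin{equation}\label{eq:fk}
\int h^2\,d\bar\pi\le C\int_{S^c}h^2\,d\bar\pi+\frac{C}{\lambda\log(1/v)}\int\|\nabla h\|_2^2\,d\bar\pi.
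\end{equation}
Suppose $\bar v\le1/4$. The function $\varphi=\log(1/\bar v)\mathds{1}_S$ has $\int e^\varphi\,d\bar\pi\le2$. The variational formula for entropy gives
\[
\log(1/\bar v)\int_Sh^2\,d\bar\pi\le\Ent_{\bar\pi}(h^2)+(\log2)\int h^2\,d\bar\pi.
\]
As $\log2\le\frac12\log(1/\bar v)$, the claim follows from the log-Sobolev inequality. Suppose instead $\bar v>1/4$. Then $\log(1/v)$ is bounded, and
\[
0.48\,(\E_{\bar\pi}h)^2\le\int_{S^c}(\E_{\bar\pi}h)^2\,d\bar\pi\le2\int_{S^c}h^2\,d\bar\pi+2\Var_{\bar\pi}h.
\]
The claim now follows from the Poincar\'e inequality.

On $S^c$ we have $h^2=(f-h)^2$. Hence~\eqref{eq:fk} and Lemma~\ref{lem:smooth} imply
\[
\int_\tK f^2\,d\pi\le Cs^6\Big(1+\frac{1}{\lambda\delta^2\log(1/v)}\Big)\tE(f).
\]
Note that $1/(\lambda\delta^2)=C\kappa NH$. Adding the other two parts of~\eqref{eq:cover} and using Lemma~\ref{lem:hardy}, we obtain
\[
\|f\|^2\le C\Big(m+s^6+\frac{s^6\kappa NH}{\log(1/v)}\Big)\tE(f)+2(\sup f)^2\,\pi(U>H).
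\]
Take $H=\Delta+2N+2\log(50/v)$. By Lemma~\ref{lem:energy}(ii), $\pi(U>H)\le v/50\le1/100$. Therefore
\begin{equation}\label{eq:weak}
\|f\|^2\le\Gamma(v)\,\tE(f)+\frac v8(\sup f)^2,\qquad \Gamma(v)=CG\Big(1+\frac R{\log(1/v)}\Big).
\end{equation}

We remove the additive error by dyadic truncation~\citep{bcls}. Let $f$ be as in the theorem. For $k\in\mathbb Z$, define
\[
f_k=\min\{(f-2^k)_+,2^k\},\qquad v_k=\pi(f>2^k)\le v.
\]
We have $\|f-P_bf\|^2=\frac12\E(f(X)-f(X'))^2$, where $X\sim\pi$ and $X'$ results from updating block $b$. Also, $\sum_k|f_k(x)-f_k(x')|=|f(x)-f(x')|$. It follows that $\sum_k\tE(f_k)\le\tE(f)$. Since $\Gamma$ is increasing, applying~\eqref{eq:weak} to $(f_k,v_k)$ gives
\[
4^kv_{k+1}\le\|f_k\|^2\le\Gamma(v)\tE(f_k)+4^kv_k/8.
\]
This is trivial when $v_k=0$. The sum $Z=\sum_k4^kv_k$ is finite because $f\in L^2(\pi)$. Summing over $k$ gives $Z/4\le\Gamma(v)\tE(f)+Z/8$. Thus $\|f\|^2\le4Z\le32\,\Gamma(v)\tE(f)$, which is~\eqref{eq:profile}.

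For a general $f\in L^2(\pi)$ with median $a$, we have $\Var_\pi f\le\|(f-a)_+\|^2+\|(a-f)_+\|^2$. Applying~\eqref{eq:profile} with $v=1/2$ to both terms gives $\trel\le CGR$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}
\begin{proof}
We follow the spectral profile method of \citet{goel}. We claim that every probability density $f$ with respect to $\pi$, with variance $V<\infty$, satisfies
\begin{equation}\label{eq:nash}
\tE(f)\ge\Psi(V),\qquad \Psi(V)=\frac{V}{C_1G\,\big(1+R/\log(2+V)\big)},
\end{equation}
where $C_1$ is large enough that $C_1G\ge1$. For $V<8$ this follows from the bound on $\trel$. For $V\ge8$, let $\tilde f=(f-V/4)_+$. Then $\pi(\tilde f>0)\le4/V$ and $\tE(\tilde f)\le\tE(f)$. Moreover, $\tilde f^2\ge f^2-Vf/2$ gives $\|\tilde f\|^2\ge V/2$. The claim follows from~\eqref{eq:profile}. Note that $\Psi$ is increasing.

An update of block $b$ replaces the density $f$ by $P_bf$ and does not increase its variance. Let $V_t=\chi^2(\mu_t\,\|\,\pi)$. We next show that
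\begin{equation}\label{eq:rec}
V_t-V_{t+1}\ge\Psi(V_{t+1}).
\end{equation}
For the random scan, convexity of the squared norm shows that each step lowers the variance by at least $\tE(f)/(m+1)$, where $f$ is the current density. Summing over a sweep and using~\eqref{eq:nash} gives~\eqref{eq:rec}.

For the systematic scan, we use the argument behind the detectability lemma~\citep{anshu}. Let $f_0=d\mu_t/d\pi$ and $f_b=P_bf_{b-1}$ for $b\in[m]$. On a layered target, blocks $b,b'\in[m]$ with $|b-b'|\ge2$ are conditionally independent given the rest, so $P_b$ and $P_{b'}$ commute. Since $(I-P_b)f_b=0$, we have for $1\le b<m$,
\[
\|(I-P_b)f_m\|=\|P_m\cdots P_{b+2}(I-P_b)(f_{b+1}-f_b)\|\le\|f_{b+1}-f_b\|.
\]
Furthermore, $(I-P_m)f_m=0$ and $\|f_{b+1}-f_b\|^2=\|f_b\|^2-\|f_{b+1}\|^2$. Hence
\[
\tE(f_m)\le\big(\|f_0\|^2-\|f_m\|^2\big)+\big(\|f_m\|^2-\|P_0f_m\|^2\big)=V_t-V_{t+1}.
\]
As $\Var_\pi f_m\ge V_{t+1}$, this proves~\eqref{eq:rec}.

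For $j\in\mathbb Z$, put $t_j=2C_1G(1+R/\log(2+e^j))$. If $V_{t+1}>e^j$, then~\eqref{eq:rec} gives $\log(V_t/V_{t+1})\ge1/t_j$. Thus at most $1+t_j$ indices $t$ satisfy $V_t\in(e^j,e^{j+1}]$. Summing over $\lfloor2\log\varepsilon\rfloor\le j\le\log(e+\chi)$ bounds the number of $t$ with $V_t>\varepsilon^2$ by
\[
CG\big\{\log(e+\chi)+R\log\log(e+\chi)+R\log(1/\varepsilon)\big\}.
\]
The theorem follows because $V_t$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hoff}]
Each sweep ends with an exact draw of $\beta$ given $z$, so the total variation distance equals that of the $z$-marginals. The evolution of $(z,\mA\beta)$ depends on $(\mA,\mSigma)$ only through $\mA\mSigma\mA^T$. If $p>n$, we may therefore replace $(\mA,\mSigma)$ by $((\mA\mSigma\mA^T)^{1/2},\mI)$. So assume $p\le n$.

Put $\theta=\mS^{-1/2}\beta$ and $\mM=\mA\mS^{1/2}$. The potential becomes
\[
U(z,\theta)=\tfrac12\|z\|_2^2-z^T\mM\theta+\tfrac12\|\theta\|_2^2.
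\]
Since $\mM\mM^T=\mI-(\mI+\mA\mSigma\mA^T)^{-1}$, the largest singular value $\sigma$ of $\mM$ satisfies $\sigma^2=\Lambda/(1+\Lambda)$. The target is layered, with $\Delta=0$ and $\kappa\le(1+\sigma)/(1-\sigma)\le4(1+\Lambda)$.

Consider the first sweep, in which $\beta=0$. The truncation interval for $B_b$ contains the interval between the initial values of $B_b$ and $B_{b+1}$, the latter being $+\infty$ when $b=m$. Its standard normal probability is at least $1/(n+1)$. After this sweep, the density of $z$ is thus at most $(n+1)^n\phi_n(z)$, where $\phi_n$ is the $N(0,\mI)$ density. The $z$-marginal of $\pi$ is $N(0,\mI+\mA\mSigma\mA^T)$ conditioned on the order constraints, so its density is at least $(1+\Lambda)^{-n/2}\phi_n(z)$ on its support. Hence
\[
d\mu_1/d\pi\le\big((n+1)\sqrt{1+\Lambda}\big)^n.
\]
Applying Theorem~\ref{thm:mix} to the start $\mu_1$ gives the result.
\end{proof}

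\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Label the scores so that $z_1\le\cdots\le z_n$. We first construct a linear function $f$ with
\begin{equation}\label{eq:test}
\Var_\pi f\ge cT_*\,\tE(f).
\end{equation}

Consider setting (i), where $\Delta=0$. Lemma~\ref{lem:energy}(ii) and Jensen's inequality give $\E_\pi U\le2N\log2$. Since $U(x)\ge\lambda\|x\|_2^2/2$ and $N\le2n$, we have $\E_\pi\|z\|_2^2\le6n/\lambda$. Let $j=\lceil n/4\rceil$. Because the scores are sorted, both $z_j^2$ and $z_{n+1-j}^2$ are at most $\|z\|_2^2/j$. Therefore $\E_\pi(z_{n+1-j}-z_j)\le10/\sqrt\lambda$.

The widths $w_i=z_{i+1}-z_{i-1}$, for $j<i\le n-j$, sum to at most $2(z_{n+1-j}-z_j)$, and there are at least $n/4$ of them. Hence there is a deterministic set $J$ with $|J|\ge n/8$ and $\E_\pi w_i\le160/(n\sqrt\lambda)$ for $i\in J$. By Lemma~\ref{lem:lc}(iii), $\E_\pi w_i^2\le C/(\lambda n^2)$ for $i\in J$. The function $f=\sum_{i\in J}z_i$ therefore satisfies
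\[
\tE(f)\le\sum_{i\in J}\E_\pi w_i^2\le\frac{C|J|}{\lambda n^2}.
\]
The cone $\tC$ is invariant under adding a constant to all scores. Let $\partial=\sum_i\partial/\partial z_i$. Integration by parts in this direction gives
\[
\E_\pi\partial U=0,\qquad \E_\pi[f\,\partial U]=|J|,\qquad \E_\pi(\partial U)^2=\E_\pi\partial^2U\le nL.
\]
By the Cauchy--Schwarz inequality, $\Var_\pi f\ge|J|^2/(nL)$. This proves~\eqref{eq:test} in setting (i).

In setting (ii), the posterior law of $\beta$ is $N(0,\Lambda/n)$. The vector $(z_i-\beta)_{i\in[n]}$ is independent of $\beta$, and has the law of setting (i) with $p=0$ and $U(z)=\|z\|_2^2/2$. Take the set $J$ of that case. The widths do not involve $\beta$, so $\tE(f)\le C|J|/n^2$. On the other hand, $\Var_\pi f\ge|J|^2/n+|J|^2\Lambda/n$. This proves~\eqref{eq:test} in setting (ii), and the bound on $\trel$ follows in both settings.

We now turn to total variation. Fix a schedule $b_1,\ldots,b_k$, and put $f_0=f$ and $f_i=P_{b_i}f_{i-1}$. Define
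\[
D=\|f\|^2-\langle f,f_k\rangle,\qquad Q=\sum_{i=1}^k\|f-P_{b_i}f\|^2.
\]
The next estimate is a form of the union bound for projections~\citep{gao}. We have
\[
D=\sum_i\big\langle(I-P_{b_i})f,\ f_{i-1}-f_i\big\rangle\le\sqrt{Q\,(\|f\|^2-\|f_k\|^2)}\le\sqrt{2QD},
\]
where the last step uses $\|f-f_k\|^2\ge0$. Thus $D\le2Q$. Let $X$ and $X'$ be the initial and final states of the chain started from $\pi$. Then $\E(f(X')-f(X))^2=2D\le4Q$. Averaging over a schedule of length $T$ and using~\eqref{eq:test}, we obtain
\[
\E(f(X')-f(X))^2\le4T\,\tE(f)\le C\sigma^2T/T_*,\qquad\text{where }\sigma^2=\Var_\pi f.
\]
By Lemma~\ref{lem:lc}(iii), the median of $f$ exceeds its lower quartile by at least $\sigma/4$. Let $\mu$ be $\pi$ conditioned on $f$ exceeding its median, so that $d\mu/d\pi\le2$. From this start, the probability that $f$ ends below its lower quartile is at most $32CT/T_*$ by Markov's inequality. This is at most $1/8$ when $T\le cT_*$. The same event has probability $1/4$ under $\pi$, which proves the theorem.
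\end{proof}

\section{Conclusions}
We have shown that order constraints slow the Gibbs sampler by a factor of $n^2$ in the worst case, up to logarithms. The upper bound holds for every partial order and from a cold start. For rank-likelihood regression with bounded prior scale, every data set without ties attains it. Several questions remain. Our bounds on the mixing time differ by a factor $\log^7n$, most of which comes from the crude estimate in Lemma~\ref{lem:local}. The lower bound concerns total orders, and responses with many ties may admit a smaller rate. Finally, the Gaussian copula with an unknown correlation matrix has a posterior that is not log-concave, and our results do not cover it.

\appendix
\section*{Appendix}
\section{Auxiliary lemmas}\label{sec:aux}

\begin{lem}[Known facts on log-concave distributions]\label{lem:lc}
Let $\nu$ have a log-concave density on $\R^d$, and let $h$ be bounded and continuously differentiable.
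\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{\citep{bobkovledoux}} If $\nu\propto e^{-U}$ on a convex set and $\nabla^2U\succeq\lambda\mI$, then
\[
\Var_\nu h\le\lambda^{-1}\E_\nu\|\nabla h\|_2^2,\qquad \Ent_\nu(h^2)\le2\lambda^{-1}\E_\nu\|\nabla h\|_2^2,
\]
where $\Ent_\nu(g)=\E_\nu[g\log g]-\E_\nu g\log\E_\nu g$.
\item \textup{\citep{kls,bobkov}} If the support of $\nu$ has diameter at most $D$, then $\Var_\nu h\le CD^2\,\E_\nu\|\nabla h\|_2^2$.
\item \textup{\citep[Section 5]{lv}} Under $\nu$, a nonzero linear function $w$ with standard deviation $\sigma$ has density at most $1/\sigma$. Consequently, if $w\ge0$ almost surely, then $\E_\nu w\ge\sigma/2$ and $\E_\nu w^2\le5(\E_\nu w)^2$.
\end{enumerate}
\end{lem}

\begin{lem}[Energy bounds]\label{lem:energy}
Suppose Assumption~\ref{ass}(i) holds, and let $x^*$ minimize $U$ on $\tC$.
\begin{enumerate}[label=\textup{(\roman*)}]
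\item If $H\ge1$, $U(x)\le H$ and $\|u\|_\infty\le(2NLH)^{-1/2}$, then $|U(x+u)-U(x)|\le2$.
\item $\E_\pi e^{(U-\Delta)/2}\le2^N$. Hence $\pi(U>H)\le2^Ne^{-(H-\Delta)/2}$.
\item Label the scores along a linear extension, and put $\eta=n^{-1}(2NL(1+\Delta))^{-1/2}$. Let $\mu$ be uniform on $x^*+\prod_{i\in[n]}[(i-1)\eta,i\eta]\times[0,\eta]^p$. Then $d\mu/d\pi\le(C\kappa N^3(1+\Delta))^{N/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Smoothness and $U\ge0$ give $\|\nabla U(x)\|_2^2\le2LU(x)$. In (i) we have $\|u\|_2^2\le1/(2LH)$, so Taylor's theorem bounds the change in $U$ by $1+1/(4H)$.

For (ii), let $\bar U=U-\Delta$. Convexity gives $\bar U((x+x^*)/2)\le\bar U(x)/2$, and $(x+x^*)/2\in\tC$ for $x\in\tC$. A change of variables yields $\int_\tC e^{-\bar U/2}\le2^N\int_\tC e^{-\bar U}$.

In (iii), the cube lies in $\tC$, and $\bar U\le2$ on it by (i). Strong convexity gives $\bar U(x)\ge\lambda\|x-x^*\|_2^2/2$ on $\tC$, so $\int_\tC e^{-\bar U}\le(C/\lambda)^{N/2}$. Thus $d\mu/d\pi\le e^2\eta^{-N}(C/\lambda)^{N/2}$.
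\end{proof}

The \emph{biweight density} on $[l,u]$ is proportional to $(t-l)^2(u-t)^2$ on that interval.

\begin{lem}[Smoothing]\label{lem:kernel}
Let $W\in\R^d$ have independent coordinates, each with the biweight density on an interval of length $2\delta$. Let $g$ be bounded and measurable, and put $h(x)=\E\,g(x+W)$. Then $h$ is continuously differentiable, and for all $x\in\R^d$ and $a\in\R$,
\[
(h(x)-a)^2\le\E(g(x+W)-a)^2,\qquad \|\nabla h(x)\|_2^2\le\frac{10}{\delta^2}\,\E(g(x+W)-a)^2.
\]
\end{lem}
\begin{proof}
The first bound is Jensen's inequality. The density $\rho$ of $W$ is continuously differentiable with compact support. The variables $\partial_i\log\rho(W)$ are independent and centered, with variance $\delta^{-2}\cdot\frac{15}{16}\int_{-1}^116t^2\,dt=10/\delta^2$. We have
\[
\partial_ih(x)=-\E\big[(g(x+W)-a)\,\partial_i\log\rho(W)\big],
\]
and the second bound is Bessel's inequality.
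\end{proof}

\begin{lem}[Relaxation of a cluster]\label{lem:local}
Consider a partial order on $[r]$ and an ordered partition of $[r]$ into blocks. Suppose that the block of $i$ does not come after the block of $j$ whenever $i\prec j$. Suppose that
\[
\mathcal Q=\{z\in\R^r\colon l_i\le z_i\le u_i\text{ for all }i,\ \ z_i\le z_j\text{ whenever }i\prec j\}
\]
has nonempty interior, and let $\nu\propto\prod_i(z_i-l_i)^2(u_i-z_i)^2$ on $\mathcal Q$. Then $\Var_\nu f\le Cr^6\,\tE_\nu(f)$ for all $f\in L^2(\nu)$, uniformly in $l$ and $u$.
\end{lem}
\begin{proof}
It suffices to treat bounded $f$, extended by zero outside $\mathcal Q$. Label the elements along a linear extension. Define
\[
\alpha_i=\max_{j\preceq i}l_j,\qquad \omega_i=\min_{j\succeq i}u_j,\qquad t_i=\frac{z_i-\alpha_i}{\omega_i-\alpha_i}.
\]
We have $\alpha_i<\omega_i$, and $\mathcal Q$ lies in $[0,1]^r$ in the coordinates $t$. Both $\alpha$ and $\omega$ are nondecreasing along $\prec$. Therefore every $t\in[0,1]^r$ with $t_1\le\cdots\le t_r$ represents a point of $\mathcal Q$. Indeed, for $i\prec j$,
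\[
(1-t_i)\alpha_i+t_i\omega_i\le(1-t_i)\alpha_j+t_i\omega_j\le(1-t_j)\alpha_j+t_j\omega_j.
\]
Let $\xi$ be a random point whose $t$-coordinates are independent, the $i$-th having the biweight density on $[(i-1)/r,i/r]$. Then $\xi\in\mathcal Q$. For an independent $z\sim\nu$, define
\[
z'=(1-\tau)z+\tau\xi\in\mathcal Q,\qquad \tau=\frac1{10r}.
\]

We connect $z$ to $z'$ by at most $2r$ block moves. First replace $z$ by $z\vee z'$, one block at a time from last to first. Then replace $z\vee z'$ by $z'$, one block at a time from first to last. Each intermediate point equals $z\vee z'$ on an upward closed set, and equals $z$ or $z'$ on its complement. It therefore lies in $\mathcal Q$.

Fix $\xi$. Each intermediate point is obtained by applying to each $z_i$ an increasing function with slope at least $1-\tau$. This function reduces neither $z_i-l_i$ nor $u_i-z_i$ below $1-\tau$ times its original value. Hence the law of each intermediate point is at most $(1-\tau)^{-5r}\nu\le2\nu$. The two ends of a move of block $b$ share the value of $P_bf$, where the projection is taken under $\nu$. The mean squared change of $f$ in this move is thus at most $8\int(f-P_bf)^2\,d\nu$. Each block moves twice, so the Cauchy--Schwarz inequality gives
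\[
D:=\E(f(z')-f(z))^2\le32r\,\tE_\nu(f).
\]

Let $h(z)=\E_\xi f(z')$. Apply Lemma~\ref{lem:kernel} in the coordinates $t$, with $\delta=\tau/(2r)$ and $a=f(z)$. This gives $\E_\nu(h-f)^2\le D$ and $\E_\nu\|\nabla_th\|_2^2\le Cr^4D$. In these coordinates $\nu$ is log-concave with support of diameter at most $\sqrt r$. By Lemma~\ref{lem:lc}(ii), $\Var_\nu h\le Cr^5D$. We conclude that $\Var_\nu f\le2D+2\Var_\nu h\le Cr^6\tE_\nu(f)$.
\end{proof}

\begin{lem}[Tensorization with shared blocks]\label{lem:tensor}
Let $\nu=\bigotimes_k\nu_k$, and partition the coordinates into blocks, each of which may meet several factors. Suppose that every factor satisfies $\Var_{\nu_k}f\le\Gamma\,\tE_{\nu_k}(f)$ with the induced blocks. Then $\Var_\nu f\le\Gamma\,\tE_\nu(f)$.
\end{lem}
\begin{proof}
Under $\nu$ we have $P_b=\bigotimes_kP_{b,k}$, where $P_{b,k}$ updates the part of block $b$ that lies in factor $k$. Decompose $L^2(\nu)=\bigoplus_I\mathcal H_I$, where $\mathcal H_I$ consists of the functions that depend only on the factors in $I$ and have mean zero in each of them. Every $P_{b,k}$ is self-adjoint and fixes constants, so every $P_b$ preserves each $\mathcal H_I$. It therefore suffices to consider $f\in\mathcal H_I$ with $I$ nonempty. Choose $k\in I$, and apply the hypothesis in factor $k$ with the other factors fixed. This gives
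\[
\int f^2\,d\nu\le\Gamma\sum_b\int(f-P_{b,k}f)^2\,d\nu\le\Gamma\sum_b\int(f-P_bf)^2\,d\nu,
\]
because the range of $P_b$ is contained in that of $P_{b,k}$.
\end{proof}

\end{document}
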